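\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tk}{\tilde\kappa}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Sharp Rate of Motzkin's Method with Gaussian Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketched Motzkin methods solve a consistent linear system by drawing $s$ random combinations of its equations and projecting onto one of them, chosen greedily. For Gaussian combinations, Rebrova and Needell stated a gain of order $\log s$ over the randomized Kaczmarz rate. We show that if the farthest hyperplane is chosen, each step divides the mean square error by at least $1+\rho/6$, where $\prod_{i<n}(1+\rho\,\sigma_i^2/\sigma_n^2)=1+s^2$ and $\sigma_1\ge\dots\ge\sigma_n$ are the singular values. This gives the logarithmic gain for every matrix, a gain of order $(\log s)^\beta$ when $\sigma_i^2=i^{-\beta}$, $\beta>1$, and a gain of order $s^{2/j}$ when $j$ singular values dominate. We find the worst-case one-step factor exactly. For every matrix with $n\ge3$, it determines the long-run rate up to a factor of $9$ in the exponent. No other oblivious sketch or selection rule improves the worst-case halving time by more than a constant factor. The largest-residual rule of the earlier work misses these larger gains, and for large $s$ it can violate the bound stated for it, which we correct. We also extend the new rate to sketches that involve only $O(\log^2 s)$ equations.
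\end{abstract}

\section{Introduction}
Consider a consistent linear system
\begin{equation}\label{system}
Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ has rank $n\ge2$, and denote its solution by $x_*$. These assumptions are in force throughout the paper.

The Kaczmarz method handles one equation at a time. Having picked a row $a_i$ of $A$, it moves to the nearest point that satisfies the corresponding equation:
\begin{equation}\label{step}
x_{k+1}=x_k+\frac{b_i-\langle a_i,x_k\rangle}{\|a_i\|^2}\,a_i .
\end{equation}
When $i$ is drawn with probability proportional to $\|a_i\|^2$, the theorem of Strohmer and Vershynin \cite{SV} gives
\begin{equation}\label{sv}
\E\|x_k-x_*\|^2\le(1-1/\tk)^k\|x_0-x_*\|^2 .
\end{equation}
Our notation is as follows. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n>0$, with orthonormal right singular vectors $v_1,\dots,v_n$, and
\[
\lambda_i:=\sigma_i^2/\sigma_n^2,\qquad \tk:=\|A\|_F^2/\sigma_n^2=\lambda_1+\dots+\lambda_n .
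\]
Vector norms are Euclidean and logarithms are natural.

The relaxation method of Agmon \cite{Agm} and Motzkin and Schoenberg \cite{MS} picks the equation greedily. One may maximize either the residual or the distance to the hyperplane. The two rules agree if all rows have the same norm, and they are compared in \cite{Nut}. Greedy selection within a random sample of rows was introduced in \cite{DHN}. Haddock and Ma \cite{HM} bound its advantage over \eqref{sv} through the shape of the residuals met along the way, and in the worst case their bound reduces to \eqref{sv}.

In the sketch-and-project framework of Gower and Richt\'arik \cite{GR}, each step works with a compressed system $S^TAx=S^Tb$, where $S$ is a random $m\times s$ matrix. Sharp spectral rates for the projection onto \emph{all} $s$ equations are due to Derezi\'nski and Rebrova \cite{DR}. Our subject is the projection onto \emph{one} of them. Selection by distance from a fixed finite family of sketches is analyzed in \cite{GMMN,MAN}, with rates expressed through constants of the family. The work closest to ours is that of Rebrova and Needell \cite{RN}. They take $S$ Gaussian, select the largest residual, and state \cite[Theorem 2.1]{RN} that for every $A$
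\begin{equation}\label{rn}
\E\|x_k-x_*\|^2\le\Big(1-c\,\frac{\log s}{\tk}\Big)^k\|x_0-x_*\|^2
\end{equation}
with an absolute constant $c>0$. We know of no later improvement of \eqref{rn}.

We determine what a greedy choice among $s$ Gaussian equations achieves, for every spectrum and every $s$. With selection by distance, $\log s/\tk$ can be replaced by the root $\rho_s$ of a determinant equation (Theorem~\ref{main}). This root is always at least $2\log s/\tk$, and it can be larger by a power of $s$. The result comes with lower bounds for the method itself and for all competing single-equation methods with oblivious sketches (Theorem~\ref{optimal}). Passing from residuals to distances is necessary: the residual rule cannot have these polynomial gains, and it need not even satisfy \eqref{rn} when $s$ is large (Theorem~\ref{residual}).

\section{Proposed method}
At every step we draw a new $m\times s$ sketch $S$. Let $z_1,\dots,z_s$ be the rows of $S^TA$. We apply \eqref{step} to the $i$-th equation of the sketched system, where either
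\begin{equation}\label{res}
i=\argmax_{j\le s}\ \big|\langle z_j,x_k\rangle-(S^Tb)_j\big|
\end{equation}
or
\begin{equation}\label{dist}
i=\argmax_{j\le s}\ \frac{|\langle z_j,x_k\rangle-(S^Tb)_j|}{\|z_j\|}.
\end{equation}
Zero rows are ignored, and the iterate stays in place if all rows are zero. Once $S^TA$ has been formed, the norms in \eqref{dist} cost $O(ns)$ further operations. All rates below are per iteration.

\subsection{Gaussian Sketched Motzkin (GSM)}
The GSM method of \cite{RN} uses rule \eqref{res} and sketches with i.i.d.\ $N(0,1)$ entries. The argument given there for \eqref{rn} takes the mean square norm of the selected row to be $\|A\|_F^2$. That is true of a fixed row, but the selected index depends on $S$. Part (a) below is the same argument with this step repaired. Parts (b) and (c) show the limits of the rule.

Let $M$ be the largest absolute value of $s$ independent standard normal variables. Recall that $(\E M)^2\sim\E M^2\sim2\log s$ as $s\to\infty$.

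\begin{theorem}\label{residual}
The GSM iterates have the following properties.
\begin{enumerate}
\item[(a)] For every $x_0$,
\[
\E\|x_k-x_*\|^2\le\Big(1-\frac{(\E M)^2}{\tk+(\E M^2-1)\lambda_1}\Big)^k\|x_0-x_*\|^2 .
\]
\item[(b)] If $n\ge5$, there is an $x_0\ne x_*$ such that $\E\|x_1-x_*\|^2\ge(1-4/\lambda_4)\|x_0-x_*\|^2$ for all $s$.
\item[(c)] If $n\ge5$ and $x_0=x_*+v_n$, then $\E\|x_k-x_*\|^2\ge1-4k\E M^2/\lambda_4$ for all $k$.
\end{enumerate}
\end{theorem}

By (a), the bound \eqref{rn} is valid while $\log s$ is at most of the order of the stable rank $\tk/\lambda_1$. It is not valid in general. If $n=5$ and $\sigma_1=\dots=\sigma_4$, then $4/\lambda_4\le20/\tk$. So (b) contradicts \eqref{rn} at $k=1$ once $c\log s>20$, however large $\tk$ is.

\subsection{Normalized Gaussian Sketched Motzkin (nGSM)}
We keep the Gaussian sketches and use rule \eqref{dist}. Equivalently, we normalize the sketched rows before comparing residuals. Define $\rho_s$ as the positive root of
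\begin{equation}\label{rho}
D(\rho_s)=1+s^2,\qquad\text{where}\quad D(\rho):=\prod_{i=1}^{n-1}(1+\rho\lambda_i).
\end{equation}
Next, for independent standard normal $g_1,\dots,g_n$, set
\begin{equation}\label{q}
X:=\frac{g_n^2}{\sum_{i<n}\lambda_ig_i^2},\qquad q_s:=\E\frac1{1+X_*},
\end{equation}
where $X_*$ is the largest of $s$ independent copies of $X$. Our main result is the following.

\begin{theorem}\label{main}
For every $s\ge1$, $k\ge0$ and $x_0\ne x_*$, the nGSM iterates satisfy
\begin{equation}\label{upper}
\E\|x_k-x_*\|^2\le q_s^{\,k}\,\|x_0-x_*\|^2\le\Big(1+\frac{\rho_s}6\Big)^{-k}\|x_0-x_*\|^2 .
\end{equation}
The first inequality is an equality if $k=1$ and $x_0=x_*+v_n$. If $n\ge3$ and $\alpha$ is the angle between $x_0-x_*$ and $v_n$, then also
\begin{equation}\label{lower}
\E\|x_k-x_*\|^2\ge q_s^{\,9k}\cos^6\!\alpha\ \|x_0-x_*\|^2 .
\end{equation}
Finally, let $d:=\sum_{i<n}\rho_s\lambda_i/(1+\rho_s\lambda_i)$. If $d>2$, then $1/q_s\le1+\frac d{d-2}\rho_s$. Uniformly in $A$ and $s$,
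\begin{equation}\label{asymp}
1/q_s=1+(1+o(1))\rho_s\qquad\text{as }d\to\infty .
\end{equation}
\end{theorem}

\begin{remark}\label{compare}
Since $\log D(\rho)\le\rho\tk$, we have $\rho_s\ge2\log s/\tk$. Hence nGSM satisfies \eqref{rn} with $c=1/4$ whenever $\log s\le\tk$. Section~\ref{examples} shows how much larger $\rho_s$ can be. The factor $q_s$ describes the rate for all matrices with $n\ge3$. The simpler quantity $\rho_s$ matches $1/q_s-1$ up to constants when $d\ge3$, and may understate it for smaller $d$.

For equal singular values, $\rho_s=(1+s^2)^{1/(n-1)}-1$. This is the familiar threshold for $s$ random points on a sphere (see \cite{Zha}), and in this case nGSM resembles the greedy encoder of \cite{VST}. Log-determinants also occur as high-dimensional rates of Gaussian random codes, for instance in \cite{HOP}.
\end{remark}

The next theorem covers all sketches that are drawn without looking at the matrix, and all selection rules.

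\begin{theorem}\label{optimal}
Let $S_1,S_2,\dots$ be random $m\times s$ matrices with any joint law, and let $U$ be an independent Haar orthogonal $m\times m$ matrix. Start from $x_0=x_*+v_n$, and obtain $x_k$ by projecting $x_{k-1}$ onto one equation of $S_k^TUAx=S_k^TUb$. The equations may be chosen in any way, even using $x_*$ and future sketches. Then
\[
\E\|x_k-x_*\|^2\ge1-7k(1-q_s).
\]
\end{theorem}

Thus, in the worst case over matrices with a given spectrum, any such method needs at least $1/(14(1-q_s))$ steps to halve the mean square error. By \eqref{upper}, nGSM needs at most $\lceil1/(1-q_s)\rceil$.

\subsection{Sparse normalized Gaussian Sketched Motzkin (snGSM)}
Forming $S^TA$ for a dense $S$ takes $O(mns)$ operations. To avoid this, we follow the idea in \cite{RN} of sketching only a few rows, but we sample these rows independently. Fix probabilities $\pi_1,\dots,\pi_m$. At every step, draw $i_1,\dots,i_\ell$ from $\pi$, and let $R$ be the $\ell\times m$ matrix whose $j$-th row is the $i_j$-th coordinate vector divided by $\sqrt{\ell\pi_{i_j}}$. Put $S=R^TG$, where $G$ is an independent $\ell\times s$ standard Gaussian matrix, and use rule \eqref{dist}. The norms $\|z_j\|$ can be computed from the Gram matrix of the $\ell$ sampled rows, so a step takes $O((n+s)\ell^2)$ operations.

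\begin{theorem}\label{sparse}
Let $0<\rho\le\min\{1,\rho_s\}$ and $\tau_i:=a_i^T(A^TA+\rho^{-1}\sigma_n^2I)^{-1}a_i$. Assume that $\tau_i\le\mu\pi_i$ for all $i$, where $\mu\ge1$, and that $\ell\ge32\mu^2$. Then, for every $x_0$, the snGSM iterates satisfy
\[
\E\|x_k-x_*\|^2\le(1-\rho/55)^k\|x_0-x_*\|^2 .
\]
\end{theorem}

\begin{remark}
The $\tau_i$ are ridge leverage scores \cite{AM}. They satisfy
\[
\sum_i\tau_i=\sum_{i\le n}\frac{\rho\lambda_i}{1+\rho\lambda_i}\le\log\big((1+\rho)D(\rho)\big)\le\log(2+2s^2).
\]
So sampling proportionally to $\tau_i$ gives the rate $\min\{1,\rho_s\}/55$ from $\lceil32\log^2(2+2s^2)\rceil$ rows per step. If these scores are not available and $1\le\log s\le\tk$, one can take $\pi_i=\|a_i\|^2/\|A\|_F^2$, $\rho=\log s/\tk$ and $\mu=\log s$. This gives \eqref{rn} with $c=1/55$ from $\lceil32\log^2s\rceil$ rows per step. In contrast with \cite[Theorem 2.2]{RN}, no row submatrix has to be well conditioned, or even of rank $n$.
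\end{remark}

\subsection{Proof of the theoretical results}
The methods are unchanged when $(A,b)$ is multiplied by a constant, so we assume $\sigma_n=1$. Then $H:=A^TA$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n=1$, and for a dense Gaussian sketch the rows $z_j$ are independent $N(0,H)$ vectors. Write $v=v_n$. If the current error is $e=x_k-x_*$ and the selected row has unit direction $u$, the next error is
\begin{equation}\label{pyth}
e^+=e-\langle u,e\rangle u,\qquad\|e^+\|^2=\|e\|^2-\langle u,e\rangle^2 .
\end{equation}
By homogeneity we may take $\|e\|=1$ in one-step estimates. Put $T(z):=\langle z,e\rangle^2/\|z\|^2$. Rule \eqref{dist} maximizes $T(z_j)$, so it gives $\|e^+\|^2=1-T_*$ with $T_*:=\max_jT(z_j)$.

Let $\phi$ be uniform on $(0,\pi/2)$. Polar coordinates in the plane give Craig's formula \cite{Cra}, $\Prob(g_n^2>a)=\E\exp(-a/(2\sin^2\phi))$ for $a\ge0$. Integrating over the other normal variables, we get for $c_i\ge0$
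\begin{equation}\label{craig}
\Prob\Big(g_n^2>\sum_{i<n}c_ig_i^2\Big)=\E\prod_{i<n}\Big(1+\frac{c_i}{\sin^2\phi}\Big)^{-1/2}.
\end{equation}
In particular,
\begin{equation}\label{p}
p(\xi):=\Prob(X>\xi)=\E D(\xi/\sin^2\phi)^{-1/2}.
\end{equation}
The function $p$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

Our first proposition describes the law of $T$ for an arbitrary error direction. We allow singular covariances in it, since they arise for sparse sketches.

\begin{proposition}\label{caps}
Let $\Sigma$ be positive semidefinite with eigenvalues $\gamma_1\ge\dots\ge\gamma_n$, let $z\sim N(0,\Sigma)$, and let $e$ be a unit vector with $\Sigma e\ne0$. For $\xi>0$ put
\[
t=F_\Sigma(\xi):=\xi\,e^T\Sigma(I+\xi\Sigma)^{-1}e,\qquad Q:=\Sigma^{1/2}(t^{-1}ee^T-I)\Sigma^{1/2}.
\]
Then the eigenvalues of $Q$ are $1/\xi,-\theta_1,\dots,-\theta_{n-1}$, where
\begin{equation}\label{theta}
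\gamma_{i+1}\le\theta_i\le\gamma_i,\qquad\prod_{i<n}\theta_i=\frac{(1-t)\xi}t\det\Sigma .
\end{equation}
Moreover,
\begin{equation}\label{tail}
\Prob(T(z)>t)=\Prob\Big(g_n^2>\xi\sum_{i<n}\theta_ig_i^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
The vector $w=(\xi^{-1}I+\Sigma)^{-1}\Sigma^{1/2}e$ is nonzero, and $e^T\Sigma^{1/2}w=t$. Hence $Qw=\Sigma^{1/2}e-\Sigma w=w/\xi$. The matrix $Q$ is a positive semidefinite rank-one perturbation of $-\Sigma$. By interlacing, its $i$-th smallest eigenvalue lies in $[-\gamma_i,-\gamma_{i+1}]$ for $i<n$. These eigenvalues are nonpositive, so $1/\xi$ is the remaining one. The product formula follows from $\det Q=(-1)^{n-1}(t^{-1}-1)\det\Sigma$.

Writing $z=\Sigma^{1/2}g$ with $g$ standard normal, we have $T(z)>t$ exactly when $g^TQg>0$. Diagonalizing $Q$ gives \eqref{tail}.
\end{proof}

In the next two propositions $z\sim N(0,H)$, $T=T(z)$ and $F=F_H$. The function $F$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. Since $\lambda_i\ge1$ and $\theta_i\le\lambda_i$,
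\begin{equation}\label{dom}
F(\xi)\ge\frac\xi{1+\xi},\qquad\Prob(T>F(\xi))\ge p(\xi).
\end{equation}

For the lower bound we follow the component of the error along $v$, as Steinerberger \cite{Ste} did for randomized Kaczmarz. Under greedy selection its mean no longer obeys a linear recursion, so we condition on the progress $T$. Write
\[
u=z/\|z\|=\pm\big(\sqrt T\,e+\sqrt{1-T}\,\eta\big),
\]
where $\eta$ lies on the unit sphere of $e^\perp$. The law of $u$ has a continuous positive density on the sphere. Hence $(T,\eta)$ has a continuous positive joint density for $0<T<1$, and we use it to define conditioning on $T=t$.

\begin{proposition}\label{drift}
Let $t=F(\xi)$ and $e^+=e-\langle u,e\rangle u$. Then
\[
\big|\E[\langle e^+,v\rangle\mid T=t]\big|\ge\frac{|\langle e,v\rangle|}{1+\xi}.
\]
\end{proposition}

\begin{proof}
Let $w_0,\dots,w_{n-1}$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\nu_0=1/\xi$ and $\nu_j=-\theta_j\le-1$ for $j\ge1$. Put $f_j=H^{1/2}w_j$. We claim that
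\begin{equation}\label{diag}
C:=\E[uu^T\mid T=t]=\sum_jc_jf_jf_j^T\qquad\text{with }c_j\ge0 .
\end{equation}
Fix $i\ne j$, and let $\chi(u)=\langle w_i,H^{-1/2}u\rangle\langle w_j,H^{-1/2}u\rangle$ and $\omega(u)=u^TH^{-1}u$. With $z=H^{1/2}g$,
\[
\frac{\chi(u)}{\omega(u)}=\frac{\langle w_i,g\rangle\langle w_j,g\rangle}{\|g\|^2},\qquad\frac{T-t}{\omega(u)}=t\,\frac{g^TQg}{\|g\|^2}.
\]
Reflecting $g$ in $w_i^\perp$ changes the sign of the first ratio and preserves the second. Therefore, for every $\varepsilon>0$,
\[
\E\Big[\frac{\chi(u)}{\omega(u)}\,\mathbf 1\{|T-t|<\varepsilon\omega(u)\}\Big]=0 .
\]
The function $\omega$ is continuous and positive on the sphere. For fixed $\eta$, the values of $T$ allowed by the indicator lie within $O(\varepsilon)$ of $t$. They form a set of length $2\varepsilon\,\omega(\sqrt t\,e+\sqrt{1-t}\,\eta)+o(\varepsilon)$, uniformly in $\eta$. Dividing by $2\varepsilon$ and letting $\varepsilon\to0$, we obtain $\E[\chi(u)\mid T=t]=0$. So the positive semidefinite matrix $H^{-1/2}CH^{-1/2}$ is diagonal in the basis $(w_j)$, which is \eqref{diag}.

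Now take the inner product of $Qw_j=\nu_jw_j$ with $v$. Since $H^{1/2}v=v$, this gives
\[
\langle e,v\rangle\langle e,f_j\rangle=t(1+\nu_j)\langle f_j,v\rangle .
\]
For $j\ge1$ it follows that $\langle e,v\rangle\langle e,f_j\rangle\langle f_j,v\rangle\le0$. Dropping these terms and using the same identity for $j=0$,
\[
\langle e,v\rangle\,v^TCe\le\frac\xi{1+\xi}\,\langle e,v\rangle^2\,\frac{c_0\langle e,f_0\rangle^2}t\le\frac\xi{1+\xi}\,\langle e,v\rangle^2,
\]
because $c_0\langle e,f_0\rangle^2\le e^TCe=t$. The result follows, as $\E[\langle e^+,v\rangle\mid T=t]=\langle e,v\rangle-v^TCe$.
\end{proof}

The next inequality says that $\xi$ can greatly exceed the corresponding quantile of $X$ only if the step makes much more progress than it would from $v$.

\begin{proposition}\label{quantile}
Let $n\ge3$ and $t=F(\xi)$, and define $\zeta=\zeta(t)$ by $p(\zeta)=\Prob(T>t)$. Then
\[
(1-t)(1+\xi)^3\le(1+\zeta)^{9/2}.
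\]
\end{proposition}

\begin{proof}
Put $y=t/(1-t)$. We must show $(1+\xi)^3\le(1+y)(1+\zeta)^{9/2}$. By \eqref{dom}, $\zeta\le\xi$. By \eqref{theta}, the ratios $\lambda_i/\theta_i$, $i<n$, are at least $1$ and have product $y/\xi$. Thus $\theta_i\ge\lambda_i\xi/y$, and \eqref{tail} gives $p(\zeta)\le p(\xi^2/y)$. That is,
\begin{equation}\label{one}
\xi^2\le\zeta y .
\end{equation}

Next, write both sides of $\Prob(T>t)=p(\zeta)$ in the form \eqref{craig}. The two expectations are equal, so for some value $c=1/\sin^2\phi\ge1$ we have
\[
\prod_{i<n}(1+c\xi\theta_i)\le\prod_{i<n}(1+c\zeta\lambda_i)\le\frac y\xi\prod_{i<n}(1+c\zeta\theta_i).
\]
As $c\theta_i\ge1$ and $\xi\ge\zeta$, every ratio $(1+c\xi\theta_i)/(1+c\zeta\theta_i)$ is at least $(1+\xi)/(1+\zeta)\ge1$. There are at least two such ratios, so
\begin{equation}\label{two}
\xi(1+\xi)^2\le(1+\zeta)^2y .
\end{equation}

Suppose first that $\zeta\xi\le1/2$. By \eqref{one}, we have $3\xi\le3\sqrt{\zeta y}\le\frac92\zeta+\frac y2$, $3\xi^2\le3\zeta y$ and $\xi^3\le\frac y2$. Hence
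\[
(1+\xi)^3\le1+\tfrac92\zeta+y+3\zeta y\le(1+y)(1+\tfrac92\zeta)\le(1+y)(1+\zeta)^{9/2}.
\]
If $\zeta\xi>1/2$, then $2\xi\le4\zeta\xi^2\le4\zeta^2y$. Together with \eqref{one} and \eqref{two}, this yields
\[
(1+\xi)^3=1+2\xi+\xi^2+\xi(1+\xi)^2\le1+y(1+3\zeta+5\zeta^2)\le(1+y)(1+\zeta)^4.\qedhere
\]
\end{proof}

It remains to relate $q_s$ to the determinant equation.

\begin{proposition}\label{explicit}
For all $s\ge1$ we have $1/q_s\ge1+\rho_s/6$. If $d>2$, then $1/q_s\le1+\frac d{d-2}\rho_s$. Moreover, \eqref{asymp} holds.
\end{proposition}

\begin{proof}
Write $\rho=\rho_s$. Since $D(\rho)\ge1+\rho$, we have $\rho\le s^2$. Since $D$ is convex on $[0,\infty)$, we have $D(a\rho)\le1+as^2$ for $0\le a\le1$. Given $r\ge1$, keep only the angles with $\sin^2\phi\ge1/r$ in \eqref{p}, and substitute $c=\cos\phi$:
\[
p(\rho/r)\ge\frac2\pi\int_0^{\sqrt{1-1/r}}\frac{dc}{\sqrt{1+s^2/r-c^2}}=\frac2\pi\arctan\sqrt{\frac{r-1}{1+s^2}} .
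\]
The right side equals $\Prob(1+(1+s^2)\tan^2\phi<r)$. Let $\psi$ be the least of $s$ independent copies of $\phi$, and let $W=\sin^2\psi$. We conclude that $\rho/X_*$ is stochastically dominated by
\begin{equation}\label{stoch}
1+(1+s^2)\tan^2\psi=\frac{1+s^2W}{1-W}.
\end{equation}
Consequently
\[
q_s\le\E\frac{1+s^2W}{1+\rho+(s^2-\rho)W}.
\]
The fraction is concave in $W$ because $\rho\le s^2$. By Jensen's inequality,
\[
\frac1{q_s}-1\ge\rho\,\frac{1-\E W}{1+s^2\E W}.
\]
If $s=1$, then $\E W=1/2$ and the last fraction is $1/3$. If $s\ge2$, we use
\[
\E W\le\E\psi^2=\frac{\pi^2}{2(s+1)(s+2)}\le\frac5{(s+1)(s+2)}.
\]
The fraction is then at least $(s^2+3s-3)/(6s^2+3s+2)\ge1/6$. This proves the first claim.

The weighted AM--GM inequality gives $1+a\rho\lambda_i\ge(1+\rho\lambda_i)\,a^{\rho\lambda_i/(1+\rho\lambda_i)}$, so $D(a\rho)\ge(1+s^2)a^d$. By \eqref{p} and a union bound,
\[
\Prob(X_*>a\rho)\le sD(a\rho)^{-1/2}\le a^{-d/2}\qquad(a\ge1).
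\]
Thus $\E X_*\le\rho d/(d-2)$ when $d>2$. The second claim follows from $q_s\ge1/(1+\E X_*)$.

Finally, let $d\to\infty$ along any sequence of pairs $(A,s)$. Then $s\to\infty$, since $d\le\log D(\rho)=\log(1+s^2)$. For fixed $a\in(0,1)$,
\[
\frac{D(a\rho)}{D(\rho)}=\prod_{i<n}\Big(1-(1-a)\frac{\rho\lambda_i}{1+\rho\lambda_i}\Big)\le\exp(-(1-a)d).
\]
By \eqref{p}, $s\,p(a^2\rho)\ge s\,\Prob(\sin^2\phi\ge a)D(a\rho)^{-1/2}\to\infty$. Therefore $\Prob(\rho/X_*\ge a^{-2})\to0$.

The variables $\rho/X_*$ are also bounded in $L^2$. Indeed, $Y=2\psi/\pi$ has density $s(1-y)^{s-1}$ on $(0,1)$, and $\tan\psi\le\frac\pi2\cdot\frac Y{1-Y}$. For $s\ge5$ this gives
\[
\E\tan^4\psi\le\frac{24(\pi/2)^4}{(s-1)(s-2)(s-3)(s-4)},
\]
and we apply \eqref{stoch}. Since $a$ was arbitrary, it follows that $\limsup\E(\rho/X_*)\le1$. Jensen's inequality for the concave function $r\mapsto r/(1+r)$, applied to $1/X_*$, now gives $1/q_s-1\ge1/\E(1/X_*)\ge(1-o(1))\rho$. With the second claim, this proves \eqref{asymp}.
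\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{main}.}
By \eqref{dom}, for every unit $e$ the variable $T$ stochastically dominates $X/(1+X)$. For $e=v$ the two have the same law. Hence $\E\|e^+\|^2=\E(1-T_*)\le q_s$, with equality for $e=v$. The sketches are independent, so iterating gives the first inequality in \eqref{upper}. The second inequality and the statements involving $d$ are Proposition~\ref{explicit}.

To prove \eqref{lower}, consider the potential
\[
V(e):=|\langle e,v\rangle|^3/\|e\|^2 .
\]
It is homogeneous of degree one and satisfies $V(e)\le\|e\|$. The errors are almost surely nonzero, so $V$ is defined along the iteration.

Let $\|e\|=1$. The selected row has a density with respect to $N(0,H)$ that depends on $z$ only through $T(z)$. So the law of its direction given $T_*=t$ is the law of $u$ given $T=t$. By Jensen's inequality and Propositions~\ref{drift} and~\ref{quantile}, with $\xi=F^{-1}(t)$,
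\[
\E[V(e^+)\mid T_*=t]\ge\frac{|\langle e,v\rangle|^3}{(1-t)(1+\xi)^3}\ge V(e)\,(1+\zeta(t))^{-9/2}.
\]
The map $\zeta$ is increasing and $\zeta(T)$ has the law of $X$, so $\zeta(T_*)$ has the law of $X_*$. Using Jensen's inequality again,
\[
\E V(e^+)\ge V(e)\,\E(1+X_*)^{-9/2}\ge q_s^{9/2}\,V(e).
\]
Iterating, $\E\|x_k-x_*\|^2\ge(\E V(x_k-x_*))^2\ge q_s^{9k}\,V(x_0-x_*)^2$, which is \eqref{lower}. \qed

\medskip
The next two proofs use a deterministic inequality. If $e_0=v$ and $e_j=e_{j-1}-\langle u_j,e_{j-1}\rangle u_j$ for unit vectors $u_1,\dots,u_k$, then
\begin{equation}\label{gao}
1-\|e_k\|^2\le4\sum_{j\le k}\langle u_j,v\rangle^2 .
\end{equation}
This is a case of Gao's quantum union bound \cite{Gao}. Here is a short proof in the spirit of \cite{OV}. By \eqref{pyth} and the Cauchy--Schwarz inequality,
\[
\frac{1-\|e_k\|^2}2\le1-\|e_k\|\le\langle v-e_k,v\rangle=\sum_j\langle u_j,e_{j-1}\rangle\langle u_j,v\rangle\le\big(1-\|e_k\|^2\big)^{1/2}\Big(\sum_j\langle u_j,v\rangle^2\Big)^{1/2}.
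\]

\noindent{\bfseries Proof of Theorem~\ref{optimal}.}
Condition on the sketches. If $w$ is a nonzero column of $S_j$, the direction of $U^Tw$ is uniform on the sphere. So the direction $u$ of the row $A^TU^Tw$ is distributed as that of an $N(0,H)$ vector, and $\langle u,v\rangle^2$ has the law of $X/(1+X)$. Let $Y_j$ be the largest of these values over the nonzero columns of $S_j$, or $0$ if there are none. A union bound gives
\[
\Prob\Big(Y_j>\frac\xi{1+\xi}\Big)\le\min\{1,s\,p(\xi)\}\le\tfrac74\big(1-(1-p(\xi))^s\big)=\tfrac74\,\Prob(X_*>\xi),
\]
where we used $1-\exp(-a)\ge\frac47\min\{1,a\}$ for $a\ge0$. Integrating, $\E Y_j\le\frac74(1-q_s)$. Whichever row is selected at step $j$, its direction satisfies $\langle u_j,v\rangle^2\le Y_j$. Now apply \eqref{gao}. \qed

\medskip
\noindent{\bfseries Proof of Theorem~\ref{residual}.}
Write each sketched row as $H^{1/2}$ times a standard normal vector, and let $r=H^{1/2}e/\|H^{1/2}e\|$. Rule \eqref{res} sees only the components of these normal vectors along $r$. Up to sign, the selected row is therefore
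\[
z=H^{1/2}g,\qquad g=Mr+g^\perp,
\]
where $g^\perp$ is standard normal on $r^\perp$ and independent of $M$.

(a) We have $\langle z,e\rangle^2=M^2e^THe\ge M^2\|e\|^2$ and
\[
\E\|z\|^2=\tr H+(\E M^2-1)\,r^THr\le\tk+(\E M^2-1)\lambda_1 .
\]
By Cauchy--Schwarz, $\E(M^2/\|z\|^2)\ge(\E M)^2/\E\|z\|^2$. Insert this in \eqref{pyth} and iterate.

(b) Take $e=v_n+\lambda_4^{-1/2}v_4$. Then $\|e\|\ge1$, $r=(v_4+v_n)/\sqrt2$ and $\langle z,e\rangle^2=2M^2$. The coordinates of $g$ along $v_1,\dots,v_4$ are $h_1,h_2,h_3,(M+h_4)/\sqrt2$, where $h\sim N(0,I_4)$ is independent of $M$. Thus
\[
\|z\|^2\ge\tfrac12\lambda_4\,\|h+(0,0,0,M)\|^2 .
\]
The function $\|\cdot\|^{-2}$ is superharmonic on $\R^4$, so $\E_h\|h+(0,0,0,M)\|^{-2}\le M^{-2}$. Hence $\E(\langle z,e\rangle^2/\|z\|^2)\le4/\lambda_4\le4\|e\|^2/\lambda_4$.

(c) For any $e\ne0$, choose a three-dimensional subspace of $\operatorname{span}(v_1,\dots,v_4)\cap r^\perp$, and let $P$ be the orthogonal projection onto it. Then $\|z\|^2\ge\lambda_4\|Pg\|^2$. The vector $Pg$ is standard normal in three dimensions, so $\E\|Pg\|^{-2}=1$. It is independent of $(I-P)g$, and therefore of $\langle z,v\rangle=\langle g,v\rangle$. Also,
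\[
\E\langle g,v\rangle^2=1+(\E M^2-1)\langle r,v\rangle^2\le\E M^2 .
\]
So the selected direction satisfies $\E\langle u,v\rangle^2\le\E M^2/\lambda_4$ at every step, and \eqref{gao} completes the proof. \qed

\medskip
\noindent{\bfseries Proof of Theorem~\ref{sparse}.}
Let $\|e\|=1$. Given $R$, the sketched rows are independent $N(0,\Sigma)$ vectors with $\Sigma=A^TR^TRA$. Every nonzero row of $A$ has $\pi_i>0$, so $\E\Sigma=H$. Put
\[
K=I+\rho H,\qquad\Delta=\rho(\Sigma-H),\qquad Z=K^{-1/2}\Delta K^{-1/2}.
\]

\emph{A good event.} Equip symmetric matrices with the Hilbert norm $|N|^2=\|N\|_F^2+(\tr N)^2$, and let $\mathcal G=\{|Z|\le1/2\}$. We have $Z=\frac1\ell\sum_j(N_j-\E N_j)$, where the matrices $N_j=\rho K^{-1/2}a_{i_j}a_{i_j}^TK^{-1/2}/\pi_{i_j}$ are independent. Each is positive semidefinite, of rank at most one, and of trace $\tau_{i_j}/\pi_{i_j}\le\mu$. So $|N_j|^2\le2\mu^2$ and $|N_j-\E N_j|^2\le8\mu^2$. Conditionally on any one index,
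\[
\E\big[|Z|^2\mid i_j\big]\le\frac{8\mu^2+2(\ell-1)\mu^2}{\ell^2}\le\frac{4\mu^2}\ell\le\frac18 .
\]
By Markov's inequality,
\begin{equation}\label{good}
\Prob(\mathcal G\mid i_j)\ge1/2\qquad\text{for each }j .
\end{equation}
On $\mathcal G$ we have $K+\Delta\succeq K/2$ and
\[
\det(I+\rho\Sigma)=\det K\,\det(I+Z)\le2(1+s^2)\exp(\tr Z)\le7s^2 .
\]

\emph{Progress on the good event.} Fix $R$ in $\mathcal G$ with $\Sigma e\ne0$. Apply Proposition~\ref{caps} with $\xi=\rho/2$, and keep only $\phi\ge\pi/4$ in \eqref{craig}. This gives
\[
\Prob\big(T(z_j)>F_\Sigma(\rho/2)\mid R\big)\ge\tfrac12\det(I+\rho\Sigma)^{-1/2}\ge\frac1{2\sqrt7\,s}.
\]
Hence $T_*>F_\Sigma(\rho/2)\ge\frac12F_\Sigma(\rho)$ with conditional probability at least $1-\exp(-1/(2\sqrt7))>1/6$. If $\Sigma e=0$, the formula for $F_\Sigma(\rho)$ gives $0$. Therefore
\begin{equation}\label{prog}
\E T_*\ge\tfrac1{12}\E\big[\mathbf 1_{\mathcal G}F_\Sigma(\rho)\big].
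\end{equation}

\emph{Averaging over the sample.} Let $h=K^{-1}e$. Then $F_H(\rho)=\rho^2\|Hh\|^2+\rho h^THh$ and $F_\Sigma(\rho)=1-e^T(K+\Delta)^{-1}e$. The identity
\[
(K+\Delta)^{-1}=K^{-1}-K^{-1}\Delta K^{-1}+K^{-1}\Delta(K+\Delta)^{-1}\Delta K^{-1}
\]
yields
\[
F_\Sigma(\rho)=\rho^2\|Hh\|^2+\rho h^T\Sigma h-h^T\Delta(K+\Delta)^{-1}\Delta h .
\]
The quantity $h^T\Sigma h$ is a sum of nonnegative terms, each depending on a single index $i_j$. So \eqref{good} gives
\[
\E\big[\mathbf 1_{\mathcal G}\,(\rho^2\|Hh\|^2+\rho h^T\Sigma h)\big]\ge\tfrac12F_H(\rho).
\]
On $\mathcal G$, the subtracted term is at most $2\|K^{-1/2}\Delta h\|^2$. The vector $K^{-1/2}\Delta h$ is a centered average of $\ell$ independent vectors, so
\[
2\E\|K^{-1/2}\Delta h\|^2\le\frac{2\rho}\ell\sum_{i:\,\pi_i>0}\frac{\tau_i}{\pi_i}\langle a_i,h\rangle^2\le\frac{2\mu}\ell\,\rho h^THh\le\tfrac1{16}F_H(\rho).
\]
Finally, $F_H(\rho)\ge\rho/(1+\rho)\ge\rho/2$. By \eqref{prog}, $\E T_*\ge\frac1{12}\cdot\frac7{16}\cdot\frac\rho2\ge\frac\rho{55}$. Iterating proves the theorem. \qed

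\section{Examples and comparison of the rates}\label{examples}
We now evaluate \eqref{rho} for several model spectra. These are analytical consequences of Section~2; no numerical experiments are reported. The product $\rho_s\tk$ measures the gain over \eqref{sv}, and should be compared with the factor $\log s$ in \eqref{rn}. We take $s\ge2$.

\emph{Large stable rank.} Let $s\to\infty$ with $\log s=o(\tk/\lambda_1)$. Then $\log D(\rho)\sim\rho\tk$ uniformly for $0<\rho\le3\log s/\tk$. Hence $\rho_s\sim2\log s/\tk$ and $d\sim2\log s$, and \eqref{asymp} gives
\[
1-q_s=(2+o(1))\frac{\log s}{\tk}.
\]
In this regime the logarithmic gain is the truth, and the best one-step constant is $2$. By Theorem~\ref{residual}(a), the residual rule attains it too.

\emph{A few dominant singular values.} Fix $1\le j<n$. Bounding the first $j$ factors of $D$ by the AM--GM inequality, we get $D(\rho)\le(1+\rho\tk/j)^j\exp(\rho\sum_{i>j}\lambda_i)$. Therefore
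\[
\rho_s\ge\min\Big\{\frac j{\tk}\Big[\Big(\frac{s^2}2\Big)^{1/j}-1\Big],\ \frac{\log2}{\sum_{i>j}\lambda_i}\Big\}.
\]
For fixed $j$, the gain thus grows at least like $s^{2/j}$, until the rate reaches the order of the Kaczmarz rate with the $j$ largest singular values removed. The case $j=1$ applies to matrices with nearly parallel rows, such as the coherent test model of \cite{RN}, and gives a gain of order at least $s^2$ in this range.

This example also separates the two rules. Let $n\ge5$, $\lambda_1=\dots=\lambda_4\ge n\sqrt s$, and $\lambda_i=1$ for $i>4$. Then nGSM halves the mean square error from any starting point in $O(\tk/\sqrt s)$ steps. By Theorem~\ref{residual}(c), GSM started at $x_*+v_n$ needs $\Omega(\tk/\log s)$ steps with the same sketches.

\emph{Polynomial decay.} Let $\sigma_i^2=i^{-\beta}$ with $\beta>1$, and put $I_\beta=\int_0^\infty\log(1+t^{-\beta})\,dt<\infty$. Comparing the sum with the integral gives $\log D(\rho)\le n\rho^{1/\beta}I_\beta$. Since $\tk\ge n^\beta$,
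\[
\rho_s\tk\ge(2\log s/I_\beta)^\beta .
\]
For this spectrum, projecting onto a whole block of $j\le n/2$ Gaussian equations is guaranteed a gain of order $j^\beta$ \cite[Corollary 3.4]{DR}. One selected equation thus has the guarantee of a block of about $\log s$ equations.

\emph{Exponential decay.} Let $\sigma_i^2=2^{-i}$. Then
\[
\log D(\rho)\le\sum_{i\ge0}\log(1+2^{-i}\rho\tk)\le C\log^2(2+\rho\tk),
\]
so $\rho_s\tk\ge\exp(c\sqrt{\log s})-2$, with absolute constants $C,c>0$. This eventually exceeds every power of $\log s$.

\section{Conclusions}
We have identified the rate of Motzkin's method with Gaussian sketches and selection by distance. Its worst-case one-step factor is exactly $q_s$, and the equation $D(\rho_s)=1+s^2$ turns this into an explicit guarantee. The guarantee contains the logarithmic gain of \cite{RN} and exceeds it by unbounded factors for spiked or decaying spectra. For $\rho_s\le1$ it survives, up to a constant, when each sketch involves only $O(\log^2s)$ rows.

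Two questions remain. The long-run exponent is located only between $-\log q_s$ and $-9\log q_s$, and its exact value is unknown. Also, our counterexample to \eqref{rn} concerns the first step of the residual rule, and we have not determined the long-run rate of that rule when $\log s$ exceeds the stable rank.

\end{document}
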